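# Separating Rewards from Changing Constraints: Three Learners or Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts may avoid a behavior because they dislike it or because it is often forbidden. This paper asks how many learners must watch simultaneously to tell the two apart. We study soft-optimal experts in a known, finite, undiscounted game. Their bounded reward is fixed, while their hard constraints are redrawn at every iteration from an unknown distribution that allows any two trajectories together with positive probability. Each learner sees one independent trajectory under the current constraints. With deterministic dynamics, three learners identify all differences in policy value, while two may learn nothing. A single random transition changes the answer. For games with $A$ joint actions, $T+1$ decisions and one random step, the worst-case number of learners needed for a fixed accuracy is $\Theta(A^{T/3})$. With fewer learners, rewards with opposite preferences can generate exactly the same data distribution. For arbitrary dynamics and $N_E$ experts with binary actions, the worst-case number is $2^{\Theta(N_ET)}$. All results allow unlimited iterations. The upper bounds pool the learners' data and are not claimed to be efficient.

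## 1 Introduction

The behavior of a multi-agent system reflects both what its agents want and what they are permitted to do. Inverse reinforcement learning (IRL) [1, 2] estimates the former, and inverse constrained reinforcement learning [3] estimates the latter. The distinction matters most when constraints change: a preference should carry over to tomorrow, but a temporary obstacle should not.

Liu and Zhu [4] infer both objects from distributed and streaming demonstrations. At every iteration, each of $N_L$ learners receives one trajectory. Their outer problem fits a reward across iterations, and their inner problem fits constraints to the current batch. They assume that the true constraints are fixed, and they bound local regret and constraint violation.

This formulation suggests a more basic question. Suppose that every batch really has its own constraints. More iterations then bring more unknowns, and only additional learners provide repeated observations under the same constraints. *How many learners are needed before the data determine the reward?* The same question arises when each member of a population has private limitations and provides a few demonstrations.

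**Related works and our improvements.** Reward identifiability is well understood when the expert policy is observed, both without constraints [5] and with known constraints [6]. Here only a mixture over unknown constraints is observed. Papers [7, 8] consider the opposite situation, with shared constraints and varying rewards. Paper [9] studies how a misjudged choice set distorts reward learning.

Statistically, ours is an incidental parameter problem [10], and the classical remedy is conditional likelihood [11]. Static logit models with unobserved choice sets can be estimated by conditioning on sets built from observed choices [12]. Our three-learner identity is an instance of that idea. For forward-looking agents, identification is known for finite mixtures under rank conditions [13] and for certain models with deterministic endogenous states [14]. We allow an unrestricted family of constraints and stochastic dynamics. To our knowledge, the required number of repeated observations has not previously been determined in this setting.

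Our proofs adapt several known tools. The cube root comes from the same mechanism as in the quantum collision problem [15, 16], and the interpolation nodes in Lemma 4 follow Zhandry [17]. Polynomial approximation and moment matching are standard in entropy estimation [18]. Lemma 5 is a form of the reproduction property of exponential B-splines [19]. The additional difficulty here is that the experts' early decisions depend on the hidden constraints, so their choices select which constraints get observed.

**Contribution statement.** We prove three results under the assumptions of Section 2. First, three learners identify the reward in every deterministic game, whereas with two learners one data distribution is compatible with every reward. Second, our main result shows that one random step raises the worst-case requirement for fixed accuracy to $\Theta(A^{T/3})$. The lower bound holds with one unknown reward parameter and unlimited data, communication and computation. Third, an upper bound for arbitrary dynamics determines the general requirement up to a constant factor in the exponent.

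## 2 Model

**Experts.** The $N_E$ experts act at times $0,\dots,T$, where $T\ge1$. The finite state set is divided into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$. The joint action set has $A\ge2$ elements. The transition kernel $P$ leads from each layer to the next, and there is no discounting. The experts share a reward $r(s,a)$.

A *constraint pattern* $C$ assigns a nonempty set $C(s)$ of allowed joint actions to each state. In the terminology of [4], it is a linear cost with indicator features and zero budget. Given $C$, the experts follow the joint constrained soft Bellman policy

$$Q(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\ln\sum_{a\in C(s)}e^{Q(s,a)},$$

$$\pi(a|s)=\mathbf 1\{a\in C(s)\}\,e^{Q(s,a)-V(s)},\tag{1}$$

with $V=0$ after time $T$. Let $p_{r,C}$ be the resulting trajectory distribution.

**Learners.** At each iteration, a pattern $C$ is drawn independently from a distribution $\mu$. Given $C$, the $N_L$ learners observe independent trajectories from $p_{r,C}$, one each. They know the dynamics, but not $r$, $\mu$ or $C$. A batch therefore has distribution

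$$\mathbb P_{r,\mu}=E_{C\sim\mu}\big[p_{r,C}^{\otimes N_L}\big].$$

**Assumption 1.** *There is a known $R\ge1$ such that $|r(s,a)|\le R$ for all $(s,a)$.*

**Assumption 2.** *Any two dynamically possible trajectories are both allowed with positive $\mu$-probability.*

Some overlap condition is necessary, since the experts reveal no preference if they never have a choice. A *model* is a pair $(r,\mu)$ satisfying both assumptions.

**Notions and Notations.** Set $M\triangleq A^T$ and $L\triangleq4RT+2\ln M$. For a trajectory or segment $\zeta$, let $r(\zeta)$ be its total reward. Let $J_r(\pi)$ be the expected total reward of a policy. A game has *one random step* if its transitions are deterministic at all times except possibly one. Unreachable states are discarded.

## 3 Problem Formulation

Reward shaping cannot be detected from behavior, so we compare rewards through the pseudometric

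$$d(r,r')\triangleq\max_\pi J_{r'-r}(\pi)-\min_\pi J_{r'-r}(\pi).$$

This is the largest error incurred by using $r'$ to compare two policies. Two models are *equivalent* if their batch distributions coincide. The *ambiguity* of a game $\mathcal G$ is

$$\Delta(\mathcal G,N_L)\triangleq\sup\{d(r,r'):(r,\mu)\text{ and }(r',\mu')\text{ are equivalent}\}.$$

It is non-increasing in $N_L$. Our objective is to determine

$$N^*(\mathcal G,\epsilon)\triangleq\min\{N_L\ge1:\Delta(\mathcal G,N_L)\le\epsilon\}.$$

## 4 Algorithm and Performance Guarantee

The following estimator shows that the ambiguity is, within a factor of two, the best achievable long-run error.

**Algorithm 1** Minimum-distance reward inference. At iteration $n$:

1. Pool the $N_L$ new trajectories and update the empirical distribution of batches.
2. Output $(\hat r_n,\hat\mu_n)$ minimizing the $\ell_1$ distance between $\mathbb P_{r,\mu}$ and this distribution, over all $|r|\le R$ and all $\mu$.

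**Lemma 1.** *If $N_L\ge2$, then $\limsup_n d(\hat r_n,r)\le\Delta(\mathcal G,N_L)$ almost surely in every model. Conversely, every estimator has worst-case expected error at least $\Delta(\mathcal G,N_L)/2$ after any number of iterations.*

All proofs are in the Appendix.

### 4.1 Deterministic dynamics

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal G$ is deterministic.*

*(three learners): $\Delta(\mathcal G,3)=0$. For any distinct trajectories $\zeta,\zeta'$,*

$$r(\zeta)-r(\zeta')=\ln\frac{\mathbb P_{r,\mu}(\zeta,\zeta,\zeta')}{\mathbb P_{r,\mu}(\zeta,\zeta',\zeta')}.\tag{2}$$

*(two learners): For $N_L=2$, there is a single batch distribution that every reward with $|r|\le R$ generates in some model.*

By (2), a batch in which exactly two of three trajectories coincide acts as a logistic preference label for the repeated trajectory. The constraints cancel and need not be estimated.

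### 4.2 Stochastic dynamics

With random transitions, the odds of an action involve an average of the values $V(s')$. These are logarithms of unknown partition functions, and they no longer cancel. The learners can determine the $\mu$-expectations of polynomials of degree at most $N_L$ in the entries of $p_{r,C}$, since the expectation of each monomial is a marginal probability of the batch. We therefore approximate values by polynomials.

**Lemma 2.** *Let $k\ge1$ be an integer.*

*(i) There is a polynomial $q_k$ of degree less than $k$ such that, for $0<x\le1$,*
$$0\le-\ln x-q_k(x)\le2\ln\big(1+1/(k^2x)\big).$$

*(ii) Let $w$ be a distribution on at most $M$ points, and let $U$ be the set of outcomes of $k$ independent draws. Then $E[1/w(U)]\le4+20M/k$.*

The next lemma handles the selection caused by the experts' choices.

**Lemma 3.** *Consider two equivalent models with $N_L\ge2K+J+1$, where $K,J\ge1$ are integers. Let $F_1,F_2$ be sets of trajectories. For a trajectory distribution $p$ with $p(F_1)p(F_2)>0$, define*
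$$x=\ln\frac{p(F_1)}{p(F_2)},\qquad f=f_1\big(p(\cdot|F_1)\big)-f_2\big(p(\cdot|F_2)\big),$$
*where $f_1,f_2$ are fixed polynomials of degree at most $K$. Suppose $p(F_1)p(F_2)>0$ with positive probability in the first model. On this event, suppose that:*

- *in the first model, $x$ lies in an interval of length $L$, and $x-f$ lies in an interval $I$;*
- *in the second model, $x-f$ lies in an interval $I'$.*

*Then the distance between $I$ and $I'$ is at most $L/J$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $k=\lfloor N_L/6\rfloor\ge1$.*

*(one random step):*
$$\Delta(\mathcal G,N_L)\le4\ln\Big(1+\frac4{k^2}+\frac{20M}{k^3}\Big)+\frac Lk.$$

*(arbitrary dynamics):*
$$\Delta(\mathcal G,N_L)\le2^{T+1}\Big[4\ln\Big(1+\frac M{k^2}\Big)+\frac Lk\Big].$$

For the converse, we change the number of allowed paths in a way that shifts a value but is invisible to the learners, and then offset the shift by a change of reward. Lemma 4 supplies the invisible direction. Lemma 5 realizes it with integer counts while preserving exact equality of distributions.

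**Lemma 4.** *Let $N\ge1$ and $M>500N^3$ be integers. There are a set $\mathcal Z\subseteq\{2,\dots,M\}$ of size $N+2$ and real weights $(\nu_z)_{z\in\mathcal Z}$ such that*
$$\sum_z\nu_zz^{-i}=0\quad(0\le i\le N),\qquad\sum_z|\nu_z|\le2.1,\qquad\sum_z\nu_z\ln z\ge\ln\frac M{500N^3}.$$

**Lemma 5.** *Let $N\ge1$ and $c_0,\dots,c_N\in\mathbb R$. There is a continuous function $B\ge0$, supported in $[0,(N+1)^2]$ and with positive integral, such that*
$$\sum_{y\in\mathbb Z-h}B(y)g(y)e^{c_jy}=\int B(y)g(y)e^{c_jy}\,dy$$
*for every $h\in\mathbb R$, every $j$, and every polynomial $g$ of degree at most $N$.*

**Theorem 3.** *For every $A\ge2$ and $T\ge1$, there is a game $\mathcal G$ with one random step and $O(M^2)$ states such that, whenever $M>500N_L^3$,*
$$\Delta(\mathcal G,N_L)\ge\min\Big\{2RT,\ \frac45\ln\frac M{500N_L^3}\Big\}.$$
*The bound is witnessed by two equivalent models whose rewards are opposite multiples of one known feature.*

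Thus even the sign of a single preference can be impossible to learn. Combining the two theorems gives the number of learners.

**Corollary 1.** *Fix $R\ge1$ and $\epsilon\in(0,1]$. Under Assumptions 1 and 2, the following hold with constants depending only on $R$ and $\epsilon$.*

*(i) Over games with parameters $(A,T)$ and one random step, $\sup_{\mathcal G}N^*(\mathcal G,\epsilon)=\Theta(A^{T/3})$.*

*(ii) Over all games with parameters $(A,T)$,*
$$A^{T/3}/16\le\sup_{\mathcal G}N^*(\mathcal G,\epsilon)\le O\big((2A)^{T/2}+2^TT\ln A\big).$$
*For $A=2^{N_E}$, this is $2^{\Theta(N_ET)}$ as $N_ET\to\infty$.*

*(iii) For odd $T$, some game with two actions and at most two successors per action has $N^*(\mathcal G,\epsilon)\ge2^{(T+1)/6}/16$.*

## 5 Discussion and future work

When constraints change between iterations, longer observation cannot replace simultaneous observation. Three learners suffice under deterministic dynamics, while a single random step can require exponentially many. Methods with few learners therefore need further assumptions on the constraints or the dynamics to recover the reward. One such assumption is that the constraints stay fixed, as in [4], so our results do not conflict with that analysis.

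Two questions remain open. With several random steps, we have not determined the constant in the exponent. We also give no efficient bound on iterations or computation, since the statistics behind the upper bounds may involve very rare batches. In addition, the three-learner identity relies on exact soft optimality and the absence of discounting.

**Potential negative social impact.** Colluding observers could use (2) to extract private preferences. Conversely, Theorem 3 shows that a learner can mistake limited opportunity for dislike, even with unlimited data.

## References

[1] B. Ziebart, A. Maas, J. Bagnell, A. Dey. Maximum entropy inverse reinforcement learning. AAAI, 2008.

[2] B. Ziebart, J. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

[3] D. Scobee, S. Sastry. Maximum likelihood constraint inference for inverse reinforcement learning. ICLR, 2020.

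[4] S. Liu, M. Zhu. Learning multi-agent behaviors from distributed and streaming demonstrations. NeurIPS, 2023.

[5] H. Cao, S. Cohen, Ł. Szpruch. Identifiability in inverse reinforcement learning. NeurIPS, 2021.

[6] A. Schlaginhaufen, M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. ICML, 2023.

[7] K. Kim et al. Learning shared safety constraints from multi-task demonstrations. arXiv:2309.00711.

[8] D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, A. Krause. Learning safety constraints from demonstrations with unknown rewards. arXiv:2305.16147.

[9] A. Jonnavittula, D. Losey. I know what you meant: Learning human objectives by (under)estimating their choice set. arXiv:2011.06118.

[10] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. Econometrica, 1948.

[11] G. Chamberlain. Analysis of covariance with qualitative data. Review of Economic Studies, 1980.

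[12] G. Crawford, R. Griffith, A. Iaria. A survey of preference estimation with unobserved choice set heterogeneity. Journal of Econometrics, 2021.

[13] H. Kasahara, K. Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. Econometrica, 2009.

[14] V. Aguirregabiria, J. Gu, Y. Luo. Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. Journal of Econometrics, 2021.

[15] G. Brassard, P. Høyer, A. Tapp. Quantum cryptanalysis of hash and claw-free functions. LATIN, 1998.

[16] S. Aaronson, Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. Journal of the ACM, 2004.

[17] M. Zhandry. How to construct quantum random functions. FOCS, 2012.

[18] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory, 2016.

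[19] M. Unser, T. Blu. Cardinal exponential splines: Part I. IEEE Transactions on Signal Processing, 2005.

## Appendix

### A.1 Proof of Lemma 1

Algorithm 1 searches a compact set, and $(r,\mu)\mapsto\mathbb P_{r,\mu}$ is continuous. The empirical distribution converges almost surely to the true one. The fitted distribution is at least as close to the empirical one as the true distribution is, so it has the same limit.

Every limit point $(r',\mu')$ of the estimates therefore has the true batch distribution. It also satisfies Assumption 2, which says exactly that the two-trajectory marginal has full support. Hence $d(r,r')\le\Delta$, and continuity of $d$ gives the first claim.

Under two equivalent models, any estimator $\hat r$ has the same distribution. The second claim follows from $d(r,\hat r)+d(r',\hat r)\ge d(r,r')$. ∎

### A.2 Proof of Theorem 1

Under deterministic dynamics, (1) telescopes to
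$$p_{r,C}(\zeta)=\mathbf 1\{\zeta\text{ is allowed}\}\,e^{r(\zeta)-V(s_0)}.$$
Thus, for every $C$,
$$p_{r,C}(\zeta)^2p_{r,C}(\zeta')=e^{r(\zeta)-r(\zeta')}p_{r,C}(\zeta)p_{r,C}(\zeta')^2.$$
Both sides have positive expectation by Assumption 2, which proves (2). In equivalent models, $r'-r$ is consequently constant over trajectories, so $d(r,r')=0$.

For two learners, regard a trajectory as a set of state-action pairs, and let $\mathcal U$ be the family of unions $\zeta\cup\zeta'$, including those with $\zeta=\zeta'$. In each layer, such a union has either one pair used twice or two pairs used once. Hence $r(\zeta)+r(\zeta')$ depends only on $U=\zeta\cup\zeta'$. Denote it by $r_U$.

Let $C_U$ allow exactly the pairs of $U$ at states occurring in $U$, and all actions elsewhere. Its allowed trajectories are those contained in $U$. Put $Z_U=\sum_{\zeta\subseteq U}e^{r(\zeta)}$. In decreasing order of $|U|$, define
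$$a_U=\eta^{|U|}e^{-r_U}-\sum_{U'\in\mathcal U:\,U'\supsetneq U}a_{U'}.$$
By induction, $a_U=\eta^{|U|}(e^{-r_U}+O(\eta))$ uniformly over $|r|\le R$. A single sufficiently small $\eta>0$ therefore makes every $a_U$ positive for all these rewards.

Give $C_U$ weight $Z_U^2a_U$. A pair $(\zeta,\zeta')$ with union $U$ then has weight
$$e^{r_U}\sum_{U'\supseteq U}a_{U'}=\eta^{|U|}.$$
After normalization, this distribution has full support and does not depend on $r$. ∎

### A.3 Proof of Lemma 2

(i) Let $\mathsf T_k$ be the Chebyshev polynomial, and define
$$F(y)=\frac{1-\mathsf T_k(1-2y)}{2k^2y}.$$
This is a polynomial of degree $k-1$, and $F(\sin^2\varphi)=\sin^2(k\varphi)/(k^2\sin^2\varphi)$. Thus $F(0)=1$, and on $(0,1]$,
$$0\le F(y)\le\min\{1,1/(k^2y)\}\le2/(1+k^2y).$$
The function $q_k(x)=\int_x^1(1-F(y))\,dy/y$ is a polynomial of degree less than $k$. Moreover,
$$0\le-\ln x-q_k(x)=\int_x^1\frac{F(y)}y\,dy\le\int_x^\infty\frac{2\,dy}{y(1+k^2y)}=2\ln\Big(1+\frac1{k^2x}\Big).$$

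(ii) Call a point heavy if its mass is at least $1/(2M)$. Heavy points have total mass at least $1/2$. Call a draw after the first a success if the points already seen have mass at least $1/4$, or if it produces a new heavy point. Given the past, each draw succeeds with probability at least $1/4$.

Let $\sigma_1$ be the first draw and $Y$ the number of successes. Given $\sigma_1$, the variable $Y$ stochastically dominates $\mathrm{Bin}(k-1,1/4)$. Therefore
$$\Pr(Y=0\mid\sigma_1)\le E[1/(1+Y)\mid\sigma_1]\le4/k.$$
If $w(U)<1/4$, then $w(U)\ge w(\sigma_1)+Y/(2M)$. Hence
$$\frac1{w(U)}\le4+\frac{\mathbf 1\{Y=0\}}{w(\sigma_1)}+\frac{4M}{1+Y}.$$
Taking expectations and using $E[1/w(\sigma_1)]\le M$ proves the claim. ∎

### A.4 Proof of Lemma 3

Write $u_i=p(F_i)$, and define
$$W_j=u_1^{K+j}u_2^{K+J+1-j},\qquad0\le j\le J+1.$$
The expression $u_i^Kf_i(p(\cdot|F_i))$ is a homogeneous polynomial of degree $K$ in $(p(\zeta))_{\zeta\in F_i}$. Thus $W_j$ and $W_jf$ extend to polynomials of degree $2K+J+1$ that vanish when $u_1u_2=0$. Their expectations agree in the two models.

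Let $m_j=E[W_j]>0$, and let $E_j$ denote expectation reweighted by $W_j/m_j$. Then $E_j[f]$ agrees in the two models, as do the numbers
$$a_j=\ln(m_{j+1}/m_j)=\ln E_j[e^x],\qquad0\le j\le J.$$
For $1\le j\le J$, Jensen's inequality gives, in either model,
$$a_{j-1}=-\ln E_j[e^{-x}]\le E_j[x]\le a_j.$$
The hypothesis on the first model places all $a_j$ in an interval of length $L$. Hence $a_j-a_{j-1}\le L/J$ for some $j$. For this $j$, the two values of $E_j[x-f]$ differ by at most $L/J$. One lies in $I$ and the other in $I'$. ∎

### A.5 Proof of Theorem 2

Fix equivalent models $(r,\mu)$ and $(r',\mu')$, and put $\delta=r'-r$. Every value after layer zero lies in $[-RT,RT+\ln M]$. Each log-odds $x$ below is a constant plus a difference of two averages of such values, so it ranges over an interval of length at most $L$.

**One random step.** Split a trajectory into a prefix $\rho$, ending with the action that precedes the random transition, and a suffix $\sigma$. By telescoping, an allowed prefix has probability
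$$p(\rho)=\exp\Big(r(\rho)+\sum_sP(s|\rho)V(s)-V(s_0)\Big).\tag{3}$$
Given its first state $s$, an allowed suffix has probability $w_s(\sigma)=e^{r(\sigma)-V(s)}$. There are at most $M$ suffixes from $s$.

The proof of (2) applies to two trajectories with the same prefix and the same $s$. Hence $\delta(\sigma)$ takes a common value $\delta_s$ on all suffixes from $s$. With $\Gamma(\rho)=\delta(\rho)+\sum_sP(s|\rho)\delta_s$, we have
$$d(r,r')=\max_\rho\Gamma(\rho)-\min_\rho\Gamma(\rho).$$

For a distribution $w$ on suffixes from $s$, define
$$g_s(w)=E\Big[\ln\sum_{\sigma\in U}e^{r(\sigma)}+q_k(w(U))\Big],$$
where $U$ is the set of outcomes of $k$ independent draws from $w$. Expanding the expectation shows that $g_s$ is a polynomial of degree at most $2k$.

In the first model, $V(s)=\ln\sum_{\sigma\in U}e^{r(\sigma)}-\ln w_s(U)$ for every possible $U$. Lemma 2 and Jensen's inequality give
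$$0\le V(s)-g_s(w_s)\le\beta\triangleq2\ln(1+4/k^2+20M/k^3).$$
In the second model, the same argument gives $0\le V(s)-\delta_s-g_s(w_s)\le\beta$.

Take distinct prefixes $\rho_1,\rho_2$. Let $F_i$ be the event that the prefix is $\rho_i$, and set
$$f_i=r(\rho_i)+\sum_sP(s|\rho_i)g_s(w_s).$$
Whenever $P(s|\rho_i)>0$, we have $w_s(\sigma)=p(\rho_i\sigma|F_i)/P(s|\rho_i)$. So $f_i$ has degree at most $2k$ in $p(\cdot|F_i)$.

By (3), Lemma 3 applies with $K=2k$, $J=k$, and
$$I=[-\beta,\beta],\qquad I'=\Gamma(\rho_1)-\Gamma(\rho_2)+[-\beta,\beta].$$
It yields $|\Gamma(\rho_1)-\Gamma(\rho_2)|\le2\beta+L/k$, which is the first claim.

**Arbitrary dynamics.** Fix $s\in\mathcal S_t$ and an action $a$. Given $(s,a)$, the remaining suffix has probability $P(\sigma)w(\sigma)$. Here $P(\sigma)$ is the product of its transition probabilities and $w(\sigma)$ is the product of its action probabilities. At time $T$ the suffix is empty and both products equal one.

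Iterating $V(s)=\sum_a\pi(a|s)[Q(s,a)-\ln\pi(a|s)]$ gives
$$Q(s,a)=r(s,a)+E[r(\sigma)-\ln w(\sigma)].$$
Also $E[1/w(\sigma)]\le\sum_\sigma P(\sigma)=A^{T-t}\le M$. Define
$$f_a=r(s,a)+\sum_\sigma P(\sigma)w(\sigma)\big[r(\sigma)+q_k(w(\sigma))\big].$$
This has degree at most $k$ in the conditional trajectory distribution given $(s,a)$.

Let $I_a$ be the interval between the smallest and largest expected $\delta$-returns from $(s,a)$ over all policies, and let $\beta'=2\ln(1+M/k^2)$. By Lemma 2(i) and Jensen's inequality, $Q(s,a)-f_a$ lies in $[0,\beta']$ in the first model and in $I_a+[0,\beta']$ in the second.

Apply Lemma 3 with $K=J=k$ to the events of visiting $(s,a)$ and $(s,a')$. Their log-odds is $Q(s,a)-Q(s,a')$. It follows that $I_a$ and $I_{a'}$ are at distance at most $2\beta'+L/k$.

Let $o_t$ be the largest difference between two expected $\delta$-returns from the same state of layer $t$, with $o_{T+1}=0$. Each $I_a$ has length at most $o_{t+1}$. Therefore
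$$o_t\le2\beta'+L/k+2o_{t+1}.$$
Since $d(r,r')=o_0$, the second claim follows. ∎

### A.6 Proof of Lemma 4

For $1\le i\le N$, let $\kappa_i=4N^3/i^2$ and $z_i=\lfloor\kappa_i\rfloor$. For $l\ne i$,
$$\frac1{|\kappa_i-\kappa_l|}=\frac{i^2l^2}{4N^3|l^2-i^2|}\le\frac{i^2}{4N^2}\le\frac14.$$
In particular, the $z_i$ are distinct. Using $|z_i-z_l|\ge|\kappa_i-\kappa_l|-1$ and $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/4$, we obtain
$$\prod_{l\ne i}\frac{z_i}{|z_i-z_l|}\le e^{i^2/(2N)}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=e^{i^2/(2N)}\frac{2(N!)^2}{(N-i)!(N+i)!}\le2.\tag{4}$$
The last step uses
$$\frac{(N!)^2}{(N-i)!(N+i)!}=\prod_{t=1}^i\Big(1-\frac i{N+t}\Big)\le e^{-i^2/(2N)}.$$

Put $z_*=400N^3$ and $\mathcal Z=\{M,z_*,z_1,\dots,z_N\}$. Take the divided-difference weights
$$\nu_z\propto\prod_{z'\in\mathcal Z\setminus\{z\}}(1/z-1/z')^{-1},\qquad\nu_M=1.$$
They annihilate all polynomials in $1/z$ of degree at most $N$. By (4),
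$$|\nu_{z_i}|=\frac{1/z_*-1/M}{1/z_i-1/z_*}\prod_{l\ne i}\frac{1/z_l-1/M}{|1/z_l-1/z_i|}\le\frac2{z_*/z_i-1}\le\frac2{99i^2}.$$
These bounds sum to less than $0.034$. Since all the weights sum to zero, $\sum_z|\nu_z|\le2.1$.

Finally, $z_i\ge\kappa_i/2$ and $\sum_{i\ge1}i^{-2}\ln(200i^2)<11$. Hence
$$\sum_z\nu_z\ln z=\sum_z\nu_z\ln\frac z{z_*}\ge\ln\frac M{400N^3}-\frac29\ge\ln\frac M{500N^3}.\qquad∎$$

### A.7 Proof of Lemma 5

Let $B$ be the convolution of $(N+1)^2$ functions, namely $N+1$ copies of $e^{-c_jy}\mathbf 1_{[0,1]}(y)$ for each $j$. It is continuous and nonnegative, and it has the stated support and a positive integral.

Multiplication by $e^{c_jy}$ distributes over convolution. Thus $B(y)e^{c_jy}$ has $N+1$ convolution factors equal to $\mathbf 1_{[0,1]}$. Its Fourier transform vanishes to order at least $N+1$ at every nonzero multiple of $2\pi$. The transform of $H(y)=B(y)g(y)e^{c_jy}$ therefore vanishes at these points.

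The continuous periodic function $h\mapsto\sum_{y\in\mathbb Z-h}H(y)$ consequently has no nonconstant Fourier terms. It equals its mean, $\int H$. ∎

### A.8 Proof of Theorem 3

Write $N=N_L$, and let $\lambda$ be the claimed lower bound.

**The game.** At $s_0$, one action enters a uniformly random one of $M$ *rooms*. Each room is a deterministic $A$-ary tree with $M$ action sequences. The other $A-1$ actions lead to a *corridor* with one state per layer. Rewards vanish outside the corridor. In the corridor, each step has reward $+\lambda/(2T)$ in model $+$ and $-\lambda/(2T)$ in model $-$. Both rewards satisfy Assumption 1, and their distance is $\lambda$.

All actions at $s_0$ and in the corridor are always allowed. Giving a room *size* $z$ means allowing a uniformly random set of $z$ of its sequences, independently across rooms. Since the room is a tree, every such set is realized by a constraint pattern. The experts choose uniformly within the set, and the room has value $\ln z$.

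**The constraint distributions.** Take $\mathcal Z$ and $\nu$ from Lemma 4. Choose $\alpha\in(0,4/5]$ with $\alpha\sum_z\nu_z\ln z=\lambda$, and set
$$h_z^\pm=\alpha M\max\{\pm\nu_z,0\}.$$
Then $h^+-h^-=\alpha M\nu$ and $\sum_zh_z^\pm\le0.84M$.

Given integer counts $b=(b_z)_{z\in\mathcal Z}$, give size $z$ to $b_z$ rooms and size one to the remaining rooms, with the assignment chosen uniformly at random. In model $\pm$, write $y=b-h^\pm$. The log-odds of entering a room is
$$\frac1M\sum_zb_z\ln z\mp\frac\lambda2-\ln((A-1)M).$$
By the choice of $\alpha$, this is the same function of $y$ in both models:
$$x(y)=x_0+\frac1M\sum_zy_z\ln z.$$

Let $B_z$ be given by Lemma 5 with $c_j=j(\ln z)/M$. In model $\pm$, draw $b$ with probability proportional to
$$(1+e^{x(y)})^N\prod_zB_z(y_z).\tag{5}$$
The total weight is positive by Lemma 5 with $j=0$ and $g=1$. On the support, $b_z>h_z^\pm\ge0$ and
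$$\sum_zb_z\le0.84M+(N+2)(N+1)^2\le0.84M+12N^3<M.$$
The assignments are therefore valid. Every room has size at least two with positive probability, and the allowed sets are uniform and independent given the sizes. Thus Assumption 2 holds.

**The likelihood of a batch.** Fix an $N$-tuple of trajectories, $j$ of which enter rooms. Suppose they visit $m$ distinct rooms, and the $i$-th of these receives $j_i$ trajectories with $e_i$ distinct action sequences. Write $(z)_e$ for the falling factorial. Given the visits and the size $z$ of that room, these sequences have probability
$$\psi_i(z)=\frac{(z)_{e_i}}{(M)_{e_i}}\,z^{-j_i}.$$
This is a polynomial in $1/z$ of degree at most $j_i$. Given $b$, the tuple has probability
$$\frac{e^{jx(y)}}{(1+e^{x(y)})^N}\,G(b).\tag{6}$$
Here $G(b)$ is a constant, the same in both models, times the sum of $\prod_i\psi_i(\text{size of room }\ell_i)$ over ordered tuples of distinct rooms $\ell_1,\dots,\ell_m$.

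By inclusion-exclusion, $G$ is a polynomial of degree at most $m\le N$ in sums of the form
$$\sum_{\text{rooms }\ell}\Psi(\text{size of }\ell)=M\Psi(1)+\sum_zb_z\big(\Psi(z)-\Psi(1)\big),$$
where $\Psi$ is the product of a subset of the $\psi_i$. Each $\Psi$ has degree at most $N$ in $1/z$. By Lemma 4, these affine functions of $b$ are unchanged when a multiple of $\nu$ is added to $b$. Hence $G$ extends to a polynomial of degree at most $N$ satisfying
$$G(h^++y)=G(h^-+y)\triangleq\widetilde G(y)\qquad\text{for all real }y.$$

**Exact equivalence.** By (5) and (6), the unnormalized probability of the tuple in model $\pm$ is
$$\sum_{y\in\mathbb Z^{\mathcal Z}-h^\pm}e^{jx(y)}\,\widetilde G(y)\prod_zB_z(y_z).$$
Expand $\widetilde G$ into monomials and apply Lemma 5 in each coordinate. The sum equals the corresponding integral over $\mathbb R^{\mathcal Z}$, which is the same in both models. Summing over all tuples shows that the normalizing constants also agree. The two models are therefore equivalent. ∎

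### A.9 Proof of Corollary 1

If $N_L\le M^{1/3}/16$, then $\ln(M/(500N_L^3))>2$. Theorem 3 gives $\Delta>1\ge\epsilon$, which proves the lower bounds in (i) and (ii).

By Theorem 2, $N_L=O((M/\epsilon)^{1/3}+L/\epsilon)$ suffices with one random step, and $N_L=O(\sqrt{2^TM/\epsilon}+2^TL/\epsilon)$ suffices in general. Since $L=O(R\ln M)$, the upper bounds follow.

For (iii), let $A=2$ and $T=2\tau-1$. Use $2^\tau$ rooms of depth $\tau$, and select the room by $\tau$ successive fair binary transitions. Actions at the intermediate states are always allowed, have zero reward and do not affect the transitions. The corridor has $T$ steps. Compared with A.8 for $2^\tau$ rooms, only constants common to both models change in $x$ and $G$. The same proof gives $N^*(\mathcal G,\epsilon)\ge2^{\tau/3}/16$. ∎
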